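# A Square-Root Minimax Regime for Bounded Fourier Low-rank and Sparse Tensors with Polynomially Many Frequencies per Tube

Claude

*Autonomous unpublished manuscript*

## Abstract

Completing a spatiotemporal tensor from few observations requires a structural model. In the Fourier Low-rank and Sparse Tensor (FLoST) model of Li, Shang and Chen, an $M\times N\times T$ tensor has $K$ low-rank frequency slices, $s$ nonzero high-frequency coefficients, and entries bounded by $\gamma$. With $n$ observations, their bound for the sparse part has the usual form $s/n$ times a logarithm. We show that the entrywise bound allows a better rate, and we determine how much better.

Suppose that $K\le T/4$ and that the average sparsity per tube, $k=s/(MN)$, lies between $T^\alpha$ and $T/8$. Suppose also that the noise is Gaussian with standard deviation $\sigma\ge\gamma$, and that the low-rank part has at most $s/\log(MNT)$ degrees of freedom. Then, up to constants depending on $\alpha$, the minimax mean squared error is
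$$\min\Big\{\sigma^2\frac sn\log\frac Tk,\ \ \sigma\gamma\sqrt{\frac sn},\ \ \gamma^2\Big\}.$$
For $\sigma=\gamma$, consistent recovery is therefore possible exactly when $n/s\to\infty$. If also $k\le T^{1-\alpha}$, the original soft-thresholding estimator needs $n\gtrsim s\log T$. The main step is a sharp entropy bound: for $k\ge T^\alpha$, bounded $k$-sparse trigonometric polynomials have $L_2$ entropy $O(k/\epsilon^2)$, with no logarithm. Our estimator is not computationally efficient.

## 1 Introduction

Tensor completion is used to fill gaps in data indexed by space and time, such as maps of ionospheric electron content. Li, Shang and Chen [1] model such data by taking a Fourier transform in time, and requiring low rank at low frequencies and sparsity at high frequencies. Following the matrix completion literature [2], they also bound the entries by $\gamma$. In their error bound, the sparse part contributes the leading term $(\sigma\vee\gamma)^2s\log(M\vee N\vee T)/n$.

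There is good reason to expect a logarithm here. It pays for locating the support, and it appears in the minimax rates for sparse regression and aggregation [3, 4, 5], including the slow rates under an $\ell_1$ constraint. It also appears in recent imputation bounds for Fourier-compressible signals [6], and in the entropy $k\log(eT/k)$ of Fourier-sparse signals of unit $L_2$ norm [7]. For $k\le T^{1-\alpha}$, none of these upper bounds gives a vanishing error when $n\ll s\log T$.

FLoST, however, imposes sparsity in the frequency domain and boundedness in the time domain. We show that these two conditions restrict each other severely. Of the $\binom Tk$ possible spectra, only $e^{O(k/\epsilon^2)}$ are needed to approximate all bounded $k$-sparse signals to accuracy $\epsilon$, provided $k\ge T^\alpha$. A matching construction shows that this count is sharp. Under the assumptions in the abstract, the two bounds determine the minimax risk. To our knowledge, both the entropy bound and the resulting square-root regime are new.

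The closest argument we know is due to Ye [8]. It covers the spectrum of a $\pm1$-valued function by applying a majority polynomial to unbiased sparse approximations. It uses more than $k$ spectral samples and produces a candidate set of quasi-polynomial size. We need far fewer than $k$ samples and a set of size $O(k)$, and our functions may take any values in an interval.

Several other ideas come from earlier work:

- The use of a small fingerprint to specify a container follows [9, 10].
- The sampling is Maurey's [11].
- Nonlinearities whose derivative averages to zero are used in approximate message passing [12].
- The low-complexity weights resemble those of [13].

We also use Chatterjee's second order Poincaré inequality [14]. The lower bound uses Spencer's discrepancy theorem, which he already applied to flat polynomials [15].

## 2 Methodology

### 2.1 Notations

A tube is a real function on $\mathbb Z_T$. We write $\mathbb E_x$ for the average over $\mathbb Z_T$, and set $\langle f,g\rangle=\mathbb E_xfg$ and $\|f\|^2=\langle f,f\rangle$. Let $\{\chi_\xi\}_{\xi\in\Xi}$ be the real orthonormal Fourier basis. It consists of $1$, the functions $\sqrt2\cos(2\pi jx/T)$ and $\sqrt2\sin(2\pi jx/T)$ for $0<j<T/2$, and $(-1)^x$ if $T$ is even. Put
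$$\hat f(\xi)=\langle f,\chi_\xi\rangle,\qquad \|f\|_A=\sum_\xi|\hat f(\xi)|,\qquad \|f\|_U=\max_\xi|\hat f(\xi)|.$$
The product formulas give $\|\chi_\zeta\chi_\xi\|_A\le2$, so
$$|\langle f\chi_\zeta,\chi_\xi\rangle|\le2\|f\|_U.\tag{1}$$

For $\Gamma\subseteq\Xi$, let $\Pi_\Gamma$ be the span of $\{\chi_\xi\}_{\xi\in\Gamma}$ and $P_\Gamma$ the orthogonal projection onto it. A function is $k$-sparse if it lies in some $\Pi_\Gamma$ with $|\Gamma|\le k$. Define
$$\mathcal F_k=\{f: f\text{ is }k\text{-sparse},\ \|f\|_\infty\le1\}.$$
The entropy $H(\mathcal F,\epsilon)$ is the logarithm of the least number of $\|\cdot\|$-balls of radius $\epsilon$ that cover $\mathcal F$. We write $y_\pm=\max\{\pm y,0\}$. The letters $c,C$ denote positive absolute constants, and $C_\alpha$ depends only on $\alpha$.

### 2.2 Bounded FLoST Tensors

Let $\Theta$ be the set of $(\boldsymbol r,K,s)$-FLoST tensors in $\mathbb R^{M\times N\times T}$ with entries in $[-\gamma,\gamma]$. Thus the Fourier slices at frequencies $0,\dots,K-1$ have ranks at most $r_1,\dots,r_K$, and those at frequencies $K,\dots,\lfloor T/2\rfloor$ have at most $s$ nonzero entries in total. We write $\mathcal T=\mathcal T^{\rm lo}+\mathcal T^{\rm hi}$ for the corresponding decomposition. In all statements about tensors we assume
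$$1\le K\le T/4,\qquad s=kMN\ \text{ for an integer }1\le k\le T/8.\tag{2}$$

Each index belongs to $\Omega$ independently with probability $p$. On $\Omega$ we observe $\mathcal Y=\mathcal T_0+\mathcal E$, where $\mathcal T_0\in\Theta$. The noise entries are independent of each other and of $\Omega$, and are centered sub-Gaussian with variance proxy $\sigma^2$. Set
$$n=pMNT,\qquad d=(M+N)\sum_lr_l,\qquad\bar\sigma=\sigma\vee\gamma,\qquad\mathsf{Risk}(\hat{\mathcal T})=\sup_{\mathcal T_0\in\Theta}\frac{\mathbb E\|\hat{\mathcal T}-\mathcal T_0\|_{\rm F}^2}{MNT}.$$

### 2.3 The Estimator

We use least squares over a finite net $\mathcal N$ of $\Theta$:
$$\hat{\mathcal T}\in\arg\min_{\mathcal T\in\mathcal N}\|\mathcal P_\Omega(\mathcal Y-\mathcal T)\|_{\rm F}^2.\tag{3}$$
The work lies in constructing a small net. We outline the idea here, and give the proof in the appendix.

Keep a random fraction $\tau$ of the frequencies of a sparse function $h$, and apply a suitable nonlinearity to the result. Its Fourier coefficients estimate those of a function $F(x,h(x))$, including at frequencies that were not kept. If $\partial_yF(x,h(x))$ has no large Fourier coefficient, the estimates are nearly Gaussian, so they are rarely much smaller than their means. Thresholding then gives a short list that contains most frequencies of $h$ at which $F(x,h(x))$ is large.

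For a bounded sparse $g$, a fixed point argument supplies $h$ and $F$ for which these frequencies carry almost all the energy of $g$. Once a list is known, the next sample is cheaper to describe. We can then increase $\tau$ and shorten the list again, and the total cost is a convergent series.

## 3 Theoretical Guarantee

Define
$$\psi(\sigma)=\min\Big\{\sigma^2\frac sn\log\frac Tk,\ \ \sigma\gamma\sqrt{\frac sn},\ \ \gamma^2\Big\}.$$
Our main result is proved in Section A.1.

**Theorem 1.** *Assume (2).*

*(i) If the noise is $N(0,\sigma^2)$, then every estimator satisfies $\mathsf{Risk}(\hat{\mathcal T})\ge c\,\psi(\sigma)$.*

*(ii) If $k\ge T^\alpha$ with $\alpha>0$, then for a suitable $\mathcal N$ the estimator (3) satisfies*
$$\mathsf{Risk}(\hat{\mathcal T})\le C_\alpha\psi(\bar\sigma)+C\bar\sigma^2\,\frac{d\log(MNT)}n.$$

*(iii) If the noise is $N(0,\sigma^2)$ with $\sigma\ge\gamma$, and if $k\ge T^\alpha$ and $d\log(MNT)\le s$, then the minimax risk lies between $c\,\psi(\sigma)$ and $C_\alpha\psi(\sigma)$.*

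The three regimes are easiest to see when the noise level equals the entry bound.

**Corollary 1.** *In the setting of Theorem 1(iii), let $\sigma=\gamma=1$ and $k\le T^{1-\alpha}$. Up to constants depending on $\alpha$,*
$$\inf_{\hat{\mathcal T}}\mathsf{Risk}(\hat{\mathcal T})\asymp\begin{cases}1,&n\le s,\\ \sqrt{s/n},&s\le n\le s\log^2T,\\ s\log T/n,&n\ge s\log^2T.\end{cases}$$

In this setting, the rate $s\log T/n$ is optimal only when $n\gtrsim s\log^2T$. Any fixed accuracy is reached with $O(s)$ observations, a factor $\log T$ fewer than the bound of [1] requires. Part (i) shows that no further gain is possible.

Theorem 1 rests on the following result about a single tube, proved in Section A.2.

**Theorem 2.** *Let $T\ge2$, $1\le k\le T$ and $0<\epsilon\le1$.*

*(i) If $\log k\ge C\epsilon^{-2}\log^{10}(e+\epsilon^2\log T)$, then $H(\mathcal F_k,\epsilon)\le Ck/\epsilon^2$.*

*(ii) If $k\ge T^\alpha$, then $H(\mathcal F_k,\epsilon)\le C_\alpha k\min\{\epsilon^{-2},\log\frac{eT}{k\epsilon}\}$.*

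*(iii) If $k\le T/8$ and $\epsilon\le c$, then $H(\mathcal F_k,\epsilon)\ge ck\min\{\epsilon^{-2},\log\frac Tk\}$.*

Where both apply, (ii) and (iii) match for all $\epsilon\ge k/T$. At fixed accuracy, part (i) already removes the logarithm when $\log k$ exceeds a constant multiple of $(\log\log T)^{10}$.

## 4 Examples

### 4.1 Soft Thresholding Needs the Logarithm

The improvement cannot come from a sharper analysis of the estimator in [1]. At frequencies $K\le j<T/2$, that estimator soft-thresholds the real Fourier coefficients of $p^{-1}\mathcal P_\Omega(\mathcal Y)$ at a common level.

**Proposition 1.** *Assume (2), Gaussian noise, $\sigma=\gamma=1$ and $k\le T^{1-\alpha}$, with $T$ large in terms of $\alpha$. If $16MN\le n\le\frac\alpha{64}s\log T$, then the estimator of [1] has risk at least $c$ for every deterministic choice of its tuning parameters.*

The proof is in Section A.3. For example, take $n=\frac\alpha{64}s\log T$ in Corollary 1. Soft thresholding then has risk bounded away from zero, while the minimax risk has order $1/\sqrt{\log T}$.

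### 4.2 One Frequency per Tube

Some growth condition on $k$ is necessary in Theorem 1(ii). For $k=1$, the functions in Lemma 2 are single cosines, so they are bounded by $\sqrt2$ for every $L$. Taking $L=\lfloor T/4\rfloor$ in the proof of Theorem 1(i) then gives the lower bound $c\min\{\gamma^2,\sigma^2s\log T/n\}$. In this case no estimator avoids the logarithm.

## 5 Conclusion and Discussion

The entrywise bound in the FLoST model changes its minimax rate. When tubes have polynomially many frequencies on average, the sparse part dominates, and the noise is Gaussian with $\sigma\ge\gamma$, we have determined that rate up to constants.

Three questions remain open. The estimator (3) searches an exponentially large set, and we do not know a polynomial-time method that attains the square-root rate. For $\sigma\ll\gamma$, our upper and lower bounds do not match. Finally, we have not determined the entropy when $k$ grows too slowly for Theorem 2(i) to apply.

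## A Proofs

### A.1 Proof of Theorem 1

**Part (i).** Fix an integer $2\le L\le T/(4k)$ and a number $\delta>0$. By Lemma 2(b), there are at least $L^{s/4}$ words of length $s$ over an alphabet of size $L$, with pairwise Hamming distances above $s/8$. Cut each word into $MN$ pieces $\boldsymbol v$ of length $k$. Form the tensor whose tubes are the functions $\delta f_{\boldsymbol v}$ of Lemma 2(a).

These tensors lie in $\Theta$ if $C_1\delta\sqrt{\log L}\le\gamma$. Their squared Frobenius distances, divided by $MNT$, lie in $[\delta^2/4,4\delta^2]$. Their pairwise Kullback–Leibler divergences are therefore at most $2n\delta^2/\sigma^2$.

If $Q\ge2$ laws have pairwise divergences at most $c\log Q$, then every test errs with probability at least $c$ under one of them [17, Theorems 2.2 and 2.5]. Taking the largest admissible $\delta$ gives
$$\mathsf{Risk}(\hat{\mathcal T})\ge c\min\Big\{\frac{\gamma^2}{\log L},\ \frac{\sigma^2s\log L}n\Big\}.$$
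Let $y=(\gamma/\sigma)\sqrt{n/s}$, and choose $L$ with $\log L\asymp\min\{y\vee1,\log(T/k)\}$. The cases $y\le1$, $1<y\le\log(T/k)$ and $y>\log(T/k)$ give the third, second and first terms of $\psi$, respectively.

**Part (ii).** Real $M\times N$ matrices of rank at most $r$ and unit Frobenius norm have an $\eta$-net of size $(9/\eta)^{(M+N+1)r}$ [16, Lemma 3.1]. The real and imaginary parts of the $l$-th slice have rank at most $2r_l$ and norm at most $\gamma\sqrt{MNT}$. Hence $\Theta$ splits into at most $\exp(Cd\log(MNT))$ cells, within each of which the low-frequency parts differ by at most $\gamma$ in Frobenius norm. Pick a representative $\mathcal T_*$ in each cell.

For $\mathcal T$ in the cell of $\mathcal T_*$, the tensor $\mathcal D=(\mathcal T-\mathcal T_*)^{\rm hi}$ has entries bounded by $3\gamma$. Its tubes have at most $4s$ nonzero real coefficients in total. So tube $(i,j)$ lies in $3\gamma\mathcal F_{\ell_{ij}k}$, for positive integers with $\sum\ell_{ij}\le5MN$. There are at most $2^{5MN}$ such arrays $(\ell_{ij})$.

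Approximate each tube of $\mathcal D$ within $3\gamma\epsilon$ using Theorem 2(ii), add $\mathcal T_*$, and clip the entries to $[-\gamma,\gamma]$. This gives a set $\mathcal N$ with
$$\log|\mathcal N|\le C_\alpha s\min\Big\{\epsilon^{-2},\log\frac{eT}{k\epsilon}\Big\}+Cd\log(MNT).$$
It approximates every tensor in $\Theta$ with mean squared error at most $18\gamma^2\epsilon^2+2\gamma^2/(MNT)$. By Lemma 1,
$$\mathsf{Risk}(\hat{\mathcal T})\le C\gamma^2\epsilon^2+C_\alpha\bar\sigma^2\frac sn\min\Big\{\epsilon^{-2},\log\frac{eT}{k\epsilon}\Big\}+C\bar\sigma^2\frac{d\log(MNT)}n.$$
If the first term of $\psi(\bar\sigma)$ is smallest, take $\epsilon^2=k/T$, which is at most $s/n$. If the second is smallest, take $\epsilon^2=(\bar\sigma/\gamma)\sqrt{s/n}\le1$. If the third is smallest, use $\mathcal N=\{0\}$ instead.

**Part (iii).** If $\psi(\sigma)=\gamma^2$, the zero estimator suffices. Otherwise $\sigma^2s/n\le\psi(\sigma)$, so the last term in (ii) is absorbed. ∎

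### A.2 Proof of Theorem 2

We first prove a local bound. Below, $J_*$ is a sufficiently large absolute constant.

**Claim.** *Let $B\ge1$ and $J_0=\max\{J_*,2\log(B^{-2}\log T)\}$. Suppose that $\exp(J_0^{10}B^2)\le k\le T$. Then the set $\mathcal G$ of $k$-sparse $g$ with $\|g\|\le1/2$ and $\|g\|_\infty\le B$ satisfies $H(\mathcal G,1/8)\le CkB^2$.*

Call a triple $(\mathcal L,b,g)$ a *$J$-state* if the following hold.

- The list $\mathcal L\subseteq\Xi$ has size at most $k\exp(B^2e^{J/2})$.
- The envelope $b$ is a function with $b\ge B$ and $\|b\|\le2B$.
- The function $g\in\Pi_{\mathcal L}$ is $k$-sparse, with $\|g\|\le1$ and $\|(|g|-b)_+\|\le\exp(-J^{10}B^2)$.

**One round.** Take a $J$-state with $J_*\le J\le J_0$, and let $\Gamma$ be the support of $\hat g$. Put
$$\tau=e^{-J},\qquad q_1=\lceil J^8B^2\rceil,\qquad q_2=\lceil J^2B^2\rceil.$$
We apply Lemma 6 twice, with this $\tau$, $\mathcal L$ and $\Gamma$. In both cases $\Lambda\le\exp(10J^9B^2)$. Since $\log\log(eT)\le J_0B^2$, the condition on $k$ in that lemma holds. The conditions on the envelopes hold because $J\ge J_*$.

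First use $u=g$, $q=q_1$ and the envelope $b$. This gives $h_1$ and a list $\mathcal L_1$. By part (c),
$$\|g-h_1\|^2\le40J^{-4}+\exp\big((10J^9-J^{10})B^2\big)\le49J^{-4}.$$
Next use $u=u_2:=2(g-h_1)$, $q=q_2$ and the constant envelope $B/J$. This gives $h_2$, a list $\mathcal L_2$ and a function $b_2\ge0$. By part (b),
$$\|h_2\|\le14J^{-2},\qquad\|b_2\|\le CB/J,\qquad\|(|h_2|-b_2)_+\|\le2e^{-q_2}.$$
Define
$$\mathcal L^+=\mathcal L_1\cup\mathcal L_2,\qquad b^+=b+2b_2,\qquad g^+=P_{\mathcal L^+}(g-2h_2),\qquad J^+=J^{1/10}.$$
We have the identity
$$g-2h_2=(u_2-2h_2)-(g-2h_1).$$
By part (a), applied to both terms, $\|g^+-(g-2h_2)\|\le2e^{-q_2}$. Consequently $g^+\in\Pi_\Gamma$ satisfies
$$\|g^+-g\|\le C/J,\qquad\|b^+\|\le\|b\|+CB/J,\tag{4}$$
$$\|(|g^+|-b^+)_+\|\le e^{-J^{10}B^2}+6e^{-q_2}\le\exp\big(-(J^+)^{10}B^2\big).$$
The new list satisfies
$$|\mathcal L^+|\le2k\exp(150J^9B^2)\le k\exp(B^2e^{J^+/2}).$$
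Thus $(\mathcal L^+,b^+,g^+)$ is a $J^+$-state, provided $\|g^+\|\le1$ and $\|b^+\|\le2B$. For a given $(\mathcal L,b)$, the logarithm of the number of possible pairs $(\mathcal L^+,b^+)$ is at most
$$Ce^{-J}k(B^2e^{J/2}+J)\le CkB^2/J.\tag{5}$$

**Iteration.** For $g\in\mathcal G$, the triple $(\Xi,B,g)$ is a $J_0$-state. Repeat the round as long as $J\ge J_*$. The values of $1/J$ over these rounds sum to at most $2/J_*$. By (4), the two norm conditions persist, and the final function is within $1/16$ of $g$.

By (5), there are at most $\exp(CkB^2)$ possible final lists. Each has size at most $k\exp(B^2e^{J_*/2})$. For each list, counting supports and using a volumetric net covers the $k$-sparse functions of norm at most $1$ by $\exp(CkB^2)$ balls of radius $1/16$. This proves the claim.

**Part (i).** We build $2^{-j}$-nets $\mathcal N_j\subseteq\mathcal F_k$, starting from $\mathcal N_0=\{0\}$. Suppose that $2^{-j}>\epsilon$, and that $f\in\mathcal F_k$ is within $2^{-j}$ of $f_0\in\mathcal N_j$. Then $2^{j-1}(f-f_0)$ belongs to $\mathcal G$, with $B=2^j$ and sparsity $\min\{2k,T\}$.

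The hypothesis of the claim follows from that of (i), because $B<1/\epsilon$ and $y^{-1}\log^{10}(e+y)$ is decreasing up to a constant factor. So these $f$ are covered by $\exp(Ck4^j)$ balls of radius $2^{-j-2}$. Moving the centers into $\mathcal F_k$ at most doubles the radius. Hence $\log|\mathcal N_{j+1}|\le\log|\mathcal N_j|+Ck4^j$, and summing proves (i).

**Part (ii).** Counting supports gives $H(\mathcal F_k,\epsilon)\le k\log\frac{3eT}{k\epsilon}$. If the hypothesis of (i) fails, then $y=\epsilon^2\log T$ satisfies $\alpha y\le C\log^{10}(e+y)$, so $y\le C_\alpha$. In that case the counting bound is itself at most $C_\alpha k/\epsilon^2$.

**Part (iii).** Apply Lemma 2 with $K=1$ and words of length $k$. The functions $f_{\boldsymbol v}/(C_1\sqrt{\log L})$ give at least $L^{k/4}$ elements of $\mathcal F_k$, separated by $1/(2C_1\sqrt{\log L})$. Choose $\log L\asymp\min\{\epsilon^{-2},\log(T/k)\}$ so that this separation exceeds $2\epsilon$. ∎

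### A.3 Proof of Proposition 1

Let $m=pT\ge16$ and $\lambda_0^2=\alpha\log T/(16m)$. The upper bound on $n$ gives $\lambda_0^2\ge4/k$. In each tube, the estimator soft-thresholds
$$A_\xi=m^{-1}\sum_x\omega_x\mathcal Y_x\chi_\xi(x)$$
at some level $\lambda$, where the $\omega_x$ are the sampling indicators. At least $T/4$ indices $\xi$ are treated in this way.

Suppose that $\lambda\le\lambda_0$, and take $\mathcal T_0=0$. The sum $\sum_x\omega_x\chi_\xi(x)^2$ has mean $m$ and variance at most $2m$, so it is at least $m/2$ with probability at least $1/2$. On this event, $A_\xi$ is conditionally centered normal with variance at least $1/(2m)$. Hence $\mathbb P(|A_\xi|\ge2\lambda_0)\ge T^{-\alpha/2}/2$ for large $T$. The risk is at least $T^{1-\alpha/2}\lambda_0^2/8\ge1/2$.

Suppose that $\lambda>\lambda_0$. Let every tube equal a fixed $f_{\boldsymbol v}/C_1$ from Lemma 2, with $L=2$. Its nonzero coefficients have magnitude $1/(C_1\sqrt k)\le\lambda_0/2$. Each $A_\xi$ is unbiased and has variance at most $2/m$. It therefore survives thresholding with probability at most $128/(\alpha\log T)\le1/2$. The risk is at least $1/(2C_1^2)$. ∎

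## B Technical Lemmas

**Lemma 1.** *If all tensors in $\mathcal N$ have entries in $[-\gamma,\gamma]$, then (3) satisfies*
$$\mathbb E\|\hat{\mathcal T}-\mathcal T_0\|_{\rm F}^2\le4\min_{\mathcal T\in\mathcal N}\|\mathcal T-\mathcal T_0\|_{\rm F}^2+16p^{-1}\bar\sigma^2\log|\mathcal N|.$$

*Proof.* Put $\Delta=\mathcal T-\mathcal T_0$, $Z(\mathcal T)=\sum_\Omega(\Delta^2-2\mathcal E\Delta)$ and $\beta=1/(4\bar\sigma^2)$. The estimator minimizes $Z$. Each entry contributes to $\mathbb Ee^{-\beta Z}$ a factor of at most
$$1-p+pe^{-\beta\Delta^2/2}\le e^{-p\beta\Delta^2/4}.$$
Thus $\mathbb E\sum_{\mathcal T\in\mathcal N}\exp\{\beta(p\|\Delta\|_{\rm F}^2/4-Z(\mathcal T))\}\le|\mathcal N|$. Keep only the term $\mathcal T=\hat{\mathcal T}$ and apply Jensen's inequality. Then use $\mathbb EZ(\hat{\mathcal T})\le\min_{\mathcal T}\mathbb EZ(\mathcal T)=p\min_{\mathcal T}\|\Delta\|_{\rm F}^2$. ∎

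**Lemma 2.** *Let $L\ge2$ be an integer.*

*(a) Suppose that $Lk\le T/4$ and $1\le K\le T/4$. For every $\boldsymbol v\in\{0,\dots,L-1\}^k$, there are signs such that*
$$f_{\boldsymbol v}(x)=\sqrt{2/k}\,\sum_{i=0}^{k-1}\pm\cos\big(2\pi(K+iL+v_i)x/T\big)$$
*satisfies $\|f_{\boldsymbol v}\|_\infty\le C_1\sqrt{\log L}$, where $C_1\ge1$ is absolute. Moreover $\|f_{\boldsymbol v}\|=1$, and $\|f_{\boldsymbol v}-f_{\boldsymbol v'}\|^2$ is at least $2/k$ times the Hamming distance between $\boldsymbol v$ and $\boldsymbol v'$.*

*(b) For every $m\ge1$, there are at least $L^{m/4}$ words in $\{0,\dots,L-1\}^m$ with pairwise Hamming distances above $m/8$.*

*Proof.* (a) Spencer's theorem [15] concerns $m\ge k$ linear forms in $k$ variables with coefficients in $[-1,1]$. It gives a sign vector at which all the forms have magnitude at most $C\sqrt{k\log(2m/k)}$. Apply it to the real and imaginary parts of $\sum_i\pm z^{iL+v_i}$ at the $8Lk$-th roots of unity. By Bernstein's inequality, the maximum of this polynomial on the unit circle is at most twice its maximum at those roots. Multiply by $z^K$ and take real parts. The remaining assertions follow from orthonormality.

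(b) A Hamming ball of radius $m/8$ contains at most $2^{0.55m}L^{m/8}\le L^{3m/4}$ words. Choose the words greedily. ∎

In the remaining lemmas, a prime on $F(x,y)$ denotes a derivative in $y$, and $F(h)$ is the function $x\mapsto F(x,h(x))$. Given $\tau$, $k$ and $\mathcal L$, we write
$$\kappa=\tau k\log\Big(2+\frac{|\mathcal L|}{\tau k}\Big).$$

**Lemma 3 (containers).** *There is an absolute constant $C_0$ with the following property. Let $0<\tau\le1/10$, $\Lambda\ge1/\tau$, $k\ge\Lambda^{C_0}$ and $\mathcal L\subseteq\Xi$. Suppose that $F(x,0)=0$ and that $F'$ is a finite sum*
$$F'(x,y)=\sum_jc_j(x)\cos(\beta_j(x)y),\qquad\sum_j|c_j(x)|\le\Lambda,\qquad\beta_j(x)^2\le\tau\log\Lambda.$$
*Then there is a family of at most $e^{C\kappa}$ subsets of $\Xi$, each of size at most $\Lambda^{15}k$, such that the following holds. Whenever*
$$\Gamma\subseteq\mathcal L,\quad|\Gamma|\le k,\quad h\in\Pi_\Gamma,\quad\|h\|\le1,\quad\|F'(h)\|_U\le\Lambda^{-C_0},$$
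*some member of the family contains*
$$\Gamma^*=\big\{\xi\in\Gamma:|\widehat{F(h)}(\xi)|\ge1/(\Lambda\sqrt k)\big\}.$$

*Proof.* The constants $C$ in this proof do not depend on $C_0$.

Let $\theta=1/(\tau\sqrt k)$. Round each coefficient $\hat h(\zeta)$ to a neighboring multiple of $\theta$, independently and without bias. Write the result as $S=h+Z$, where $Z=\sum_{\zeta\in\Gamma}z_\zeta\chi_\zeta$. The variances $v_\zeta=\mathbb Ez_\zeta^2$ are at most $\theta\min\{\theta,|\hat h(\zeta)|\}$. Hence $\sum v_\zeta\le1/\tau$ and $\sum v_\zeta^2\le\theta^2$.

Let $V$ be $\sum v_\zeta$ rounded down to a multiple of $\theta$, and let $\Sigma(x,x')=\sum v_\zeta\chi_\zeta(x)\chi_\zeta(x')$. Each $\chi_\zeta^2-1$ is zero or $\pm\cos(4\pi jx/T)$, and each such cosine arises from at most four $\zeta$. Therefore
$$\mathbb E_{x,x'}\Sigma(x,x')^2\le\theta^2,\qquad\mathbb E_x(\Sigma(x,x)-V)^2\le9\theta^2.\tag{6}$$
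Define $F_V$ from $F$ by replacing $c_j$ with $c_je^{\beta_j^2V/2}$. Since $e^{\beta_j^2V/2}\le\Lambda^{1/2}$ and $\beta_j^2\le\Lambda^{1/2}$, the first three derivatives of $F_V$ are bounded by $\Lambda^2$. Put
$$Y_\xi(z)=\sqrt k\,\langle F_V(h+Z),\chi_\xi\rangle,\qquad U(z)=\|F_V'(h+Z)\|_U.$$

*Step 1: Gaussian errors.* Suppose for now that the $z_\zeta$ are independent $N(0,v_\zeta)$ variables. Then
$$\mathbb EF_V(h+Z)=\sum_jc_j\frac{\sin(\beta_jh)}{\beta_j}\,e^{\beta_j^2(V-\Sigma(x,x))/2},$$
where the fraction means $h$ if $\beta_j=0$. This differs from $F(h)$ pointwise by at most $\frac12\Lambda^2|V-\Sigma(x,x)|$, and hence in norm by at most $2\Lambda^2\theta$. By Parseval's identity, all but $16\Lambda^8$ indices $\xi\in\Gamma^*$ satisfy $|\mathbb EY_\xi|\ge1/(2\Lambda)$. Fix such an index.

View $Y_\xi$ as a function of standard normal variables. By Bessel's inequality, its gradient has norm at most $\sqrt k\,\theta\Lambda^2\le\Lambda^3$. Its Hessian has entries
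$$\sqrt{k\,v_\zeta v_{\zeta'}}\,\langle F_V''(h+Z)\chi_\xi\chi_\zeta,\chi_{\zeta'}\rangle.$$
This is a rescaled compression of multiplication by a function bounded by $\sqrt2\Lambda^2$. Its operator norm is therefore at most $2\Lambda^4/\sqrt k$.

We use [14, Theorem 2.2] in the following form. Suppose that a $C^2$ function $Y$ of a standard normal vector has gradient norm at most $\kappa_1$ and Hessian operator norm at most $\kappa_2$. Then $Y$ is within $2\sqrt5\,\kappa_1\kappa_2/\operatorname{Var}Y$, in total variation, of the normal law with the same mean and variance.

The interval $[-2\Lambda^{-4},2\Lambda^{-4}]$ is at distance at least $1/(4\Lambda)$ from $\mathbb EY_\xi$. If $\operatorname{Var}Y_\xi\le\Lambda^{-6}$, Chebyshev's inequality bounds its probability by $16\Lambda^{-4}$. Otherwise the total variation error is at most $9\Lambda^{13}/\sqrt k$, and every normal density is at most $\Lambda$ at that distance from its mean. In both cases,
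$$\mathbb P(|Y_\xi|\le2\Lambda^{-4})\le5\Lambda^{-3}.\tag{7}$$

*Step 2: the derivative keeps small Fourier coefficients.* Let $z$ be any hybrid vector, in which each coordinate independently has either its rounding law or its Gaussian law. We show that
$$\mathbb EU(z)\le\Lambda^{C-C_0/8}.\tag{8}$$
Let $Q(f)$ be the average of $\prod_{i=1}^4f(x_i)$ over $(x_1,\dots,x_4)=(x,x+x',x+x'',x+x'+x'')$. The four points are pairwise independent and uniform. Also, $Q(f)$ is the sum of the fourth powers of the moduli of the complex Fourier coefficients of $f$. Hence
$$\tfrac14\|f\|_U^4\le Q(f)\le\|f\|_U^2\|f\|^2.$$
Under both laws, $\mathbb E|z_\zeta|^3\le2\theta v_\zeta$. For numbers $\beta_1,\dots,\beta_4$ with $\beta_i^2\le\tau\log\Lambda$, comparing characteristic functions one coordinate at a time gives
$$\Big|\mathbb Ee^{\mathrm i\sum_i\beta_iZ(x_i)}-e^{-\frac12\sum_{i,i'}\beta_i\beta_{i'}\Sigma(x_i,x_{i'})}\Big|\le\Lambda^C\theta.$$
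The second exponential differs from $e^{-V\sum_i\beta_i^2/2}$ by at most
$$\Lambda\Big(\sum_i|\Sigma(x_i,x_i)-V|+\sum_{i\ne i'}|\Sigma(x_i,x_{i'})|\Big).$$
This bound does not depend on the $\beta_i$, and by (6) its average is at most $24\Lambda\theta$. Expanding the cosines in $F_V'$ into exponentials now gives
$$\mathbb EQ(F_V'(h+Z))\le Q(F'(h))+\Lambda^C\theta\le\Lambda^{2-2C_0}+\Lambda^Ck^{-1/2}.$$
This proves (8).

*Step 3: Lindeberg replacement.* Choose a smooth $\Psi:\mathbb R\to[0,1]$ that equals $1$ on $[-\Lambda^{-4},\Lambda^{-4}]$, vanishes outside $[-2\Lambda^{-4},2\Lambda^{-4}]$, and has its first three derivatives bounded by $\Lambda^C$. Let $\Phi(z)=\sum_{\xi\in\Gamma^*}\Psi(Y_\xi(z))$. By Parseval's identity and (1),
$$\sum_\xi|\partial_\zeta^rY_\xi|^2\le8k\Lambda^4\quad(r=1,2,3),\qquad\max_\xi|\partial_\zeta Y_\xi|\le2\sqrt k\,U(z).$$
The chain rule and the Cauchy–Schwarz inequality give $|\partial_\zeta^3\Phi|\le\Lambda^C(k^{3/2}U(z)+k)$.

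Replace the rounding errors by Gaussian errors one at a time, expanding $\Phi$ to second order about $z_\zeta=0$. The first two moments agree. Under both laws, $\mathbb E|z_\zeta|^3\le2\theta^3$ and $\mathbb Ez_\zeta^4\le3\theta^4$. The function $U$ is $\Lambda^2$-Lipschitz in each coordinate, and its value at $z_\zeta=0$ is independent of $z_\zeta$. By (8), each replacement therefore changes $\mathbb E\Phi$ by at most
$$\Lambda^C\theta^3\big(k^{3/2}(\Lambda^{-C_0/8}+\theta)+k\big)\le\Lambda^{C-C_0/8}.$$
Let $\Gamma_{\rm miss}=\{\xi\in\Gamma^*:|Y_\xi|\le\Lambda^{-4}\}$, computed with the rounding errors. By (7), if $C_0$ is large enough,
$$\mathbb E|\Gamma_{\rm miss}|\le16\Lambda^8+5\Lambda^{-3}k+\Lambda^{C-C_0/8}k\le\tau k.$$

*Step 4: counting.* Rounding never reverses a sign, so $\mathbb E\|S\|_A/\theta=\|h\|_A/\theta\le\tau k$. Also $\mathbb E\|S\|^2\le1+1/\tau$. By Markov's inequality, some outcome satisfies
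$$|\Gamma_{\rm miss}|\le4\tau k,\qquad\|S\|_A/\theta\le4\tau k,\qquad\|S\|\le\Lambda.$$
For this outcome, $\sum_{\xi\in\Xi}Y_\xi^2=k\|F_V(S)\|^2\le\Lambda^6k$. Hence the set
$$\{\xi\in\Xi:|Y_\xi|>\Lambda^{-4}\}\cup\Gamma_{\rm miss}$$
has size at most $\Lambda^{15}k$. It contains $\Gamma^*$, and it is determined by $(S,V,\Gamma_{\rm miss})$.

Both $\hat S/\theta$ and the indicator of $\Gamma_{\rm miss}$ are integer vectors on $\mathcal L$ with $\ell_1$ norm at most $m=\lfloor4\tau k\rfloor$. There are at most $\binom{2|\mathcal L|+m}m\le e^{C\kappa}$ such vectors. Finally, $V$ takes at most $1+\sqrt k\le e^{C\kappa}$ values. ∎

**Lemma 4.** *Let $q\ge1$ be an integer, $0<a\le1/100$ and $w_0=4^{-q}/2$. Define the odd function $G$ by $G(0)=0$ and*
$$G'(y)=\tfrac12\big(1+a^{-1}\sin ay\big)^{2q}+\tfrac12\big(1-a^{-1}\sin ay\big)^{2q}.$$
*Then:*

*(a) $G'\ge1$ and $|G''|\le4qG'$.*

*(b) $|G(y)|\le4G'(y)/q$ for $|y|\le1$.*

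*(c) $w_0G'(y)\le\frac12+11q\,w_0\,yG(y)$ for all $y$.*

*(d) $w_0\,yG(y)\ge e^{2q}y^2$ for $|y|\ge100$.*

*Proof.* Assume $y\ge0$, and put $u=a^{-1}\sin ay$. Then $\frac12(1+|u|)^{2q}\le G'(y)\le(1+|u|)^{2q}$. Convexity and differentiation give (a).

For $y\le1$ we have $0\le u\le1$ and $du/dy\ge1/2$. Hence $G(y)\le2(1+u)^{2q+1}/(2q+1)$, which gives (b).

For (c), note that $w_0G'\le1/2$ when $y\le1$. When $y\ge1$, integrating $G'$ over $[y-1/(4q),y]$ and using (a) gives $G(y)\ge G'(y)/(4eq)$.

For (d), the points of $[0,y]$ within distance $25$ of $(\pi/a)\mathbb Z$ have measure at most $25+50(y+25)/314\le y/2$. At all other points $|u|\ge50/\pi>15$. So $w_0G(y)\ge64^qy/8\ge e^{2q}y$. ∎

For a positive function $b$ and a real function $t$ on $\mathbb Z_T$, define
$$\nu=\sqrt{b^2+t_+},\qquad w=w_0+\min\{t_-/b^2,1\},\qquad F_t(x,y)=w(x)\,\nu(x)\,G\big(y/\nu(x)\big).\tag{9}$$

**Lemma 5 (fixed point).** *Let $\rho>0$, $\Gamma\subseteq\Xi$, $u\in\Pi_\Gamma$ and $W=3q\|u\|^2+\|b\|^2$. There are $h\in\Pi_\Gamma$, a function $\phi$ and a number $\mu$ such that the following hold, with $t=\phi+\mu b^2$ and $R=F_t(h)$.*

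*(a) $u=h+P_\Gamma R$ and $\|F_t'(h)-1\|_U\le\rho$.*

*(b) $\|\phi\|_A\le1+W/\rho$, $\ |\mu|\le1+W/\|b\|^2$ and $\|\nu\|^2\le3W$.*

*(c) $\|h\|\le\|u\|$ and $\|(|h|-100\nu)_+\|\le e^{-q}\|u\|$.*

*(d) $\|u-h\|^2\le10\|b\|\sqrt W/q+\|R\|\,\|(|u|-b)_+\|$.*

*Proof.* For any $(h,\phi,\mu)$, define $t$ and $R$ as in the statement, and put $D=F_t'(h)$. Then $D>0$ and $Rh\ge0$. We have the pointwise bounds
$$t_+D\le t_+/2+11q\,Rh,\qquad t_-(1-D)\le b^2.\tag{10}$$
The first follows from Lemma 4(c), since $w=w_0$ and $t_+\le\nu^2$ wherever $t>0$. The second holds because $D\ge1$ wherever $t_-\ge b^2$.

Let $[y]$ denote $y$ clipped to $[-1,1]$. Define a continuous map $\mathcal A$ from $\Pi_\Gamma\times\Pi_\Xi\times\mathbb R$ to itself, with components
$$11q(P_\Gamma R+h-u),\qquad\rho\sum_\xi[T\hat\phi(\xi)]\chi_\xi-(D-1),\qquad\|b\|^2[\mu]-\langle b^2,D-1\rangle.$$
By (10), $\langle t,D-1\rangle\le11q\langle R,h\rangle-\frac12\mathbb E_xt_++\|b\|^2$. Hence the inner product of $\mathcal A(h,\phi,\mu)$ with $(h,\phi,\mu)$ is at least
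$$11q\big(\|h\|^2-\langle u,h\rangle\big)+\rho(\|\phi\|_A-1)_++\|b\|^2(|\mu|-1)_++\tfrac12\mathbb E_xt_+-\|b\|^2.\tag{11}$$
This is positive on a sufficiently large sphere about the origin. By Brouwer's fixed point theorem, $\mathcal A$ has a zero. We take $(h,\phi,\mu)$ to be that zero.

The first two components give (a), and the third gives $\langle D,b^2\rangle\le2\|b\|^2$. The expression (11) is at most zero, and its first term is at least $-3q\|u\|^2$. This gives $\mathbb E_xt_+\le2W$ and (b).

Next, $0\le\langle R,h\rangle=\langle u-h,h\rangle\le\|u\|^2/4$. In particular $\|h\|\le\|u\|$. By Lemma 4(d), $Rh\ge e^{2q}h^2$ wherever $|h|\ge100\nu$. This proves (c).

Since $R$ has the sign of $h$,
$$\|u-h\|^2=\langle R,u-h\rangle\le\mathbb E_x|R|(b-|h|)_++\|R\|\,\|(|u|-b)_+\|.$$
Wherever $|h|\le b$, Lemma 4(b) gives $|R|\le4\nu D/q$. By (10), $\langle D,\nu^2\rangle\le2\|b\|^2+W+3q\|u\|^2\le3W$. The first term is therefore at most
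$$\frac4q\langle D,\nu^2\rangle^{1/2}\langle D,b^2\rangle^{1/2}\le\frac{10\|b\|\sqrt W}q.$$
This proves (d). ∎

**Lemma 6 (decomposition).** *There is an absolute constant $C_2$ with the following property. Let $0<\tau\le1/10$, let $q\ge1$ be an integer, and put $\Lambda=\tau^{-5q}$. Suppose that $k\ge(\Lambda\log(eT))^{C_2}$. Let $\mathcal L\subseteq\Xi$, and let $b$ be a function with $b\ge\tau\sqrt q$ and $\|b\|\le\sqrt q$.*

*Then there is a family of at most $e^{C\kappa}$ pairs $(\mathcal L',b')$, with $|\mathcal L'|\le\Lambda^{15}k$ and $b'\ge0$, such that the following holds. For every $\Gamma\subseteq\mathcal L$ with $|\Gamma|\le k$ and every $u\in\Pi_\Gamma$ with $\|u\|\le1$, some $h\in\Pi_\Gamma$ and some pair in the family satisfy:*

*(a) $\|(I-P_{\mathcal L'})(u-2h)\|\le e^{-q}$.*

*(b) $\|h\|\le\|u\|$, $\ \|b'\|\le C(\sqrt q\,\|u\|+\|b\|)$ and $\|(|h|-b')_+\|\le2e^{-q}$.*

*(c) $\|u-h\|^2\le20\|b\|/\sqrt q+\Lambda\|(|u|-b)_+\|$.*

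*Proof.* Take $a=\tau^2$ in Lemma 4. Then $G'$ is a cosine polynomial with frequencies at most $2q\tau^2$, and its coefficients have absolute sum at most $(1+\tau^{-2})^{2q}$. In (9) we have $w\le2$ and $\nu\ge\tau\sqrt q$. So for every $t$, the coefficients of $F_t'-1$ have absolute sum at most $2(1+\tau^{-2})^{2q}+1\le\Lambda$. Its squared frequencies are at most $4q\tau^2\le\tau\log\Lambda$. Thus $F_t(x,y)-y$ is a nonlinearity of the kind allowed in Lemma 3.

Apply Lemma 5 with $\rho=\Lambda^{-C_0}/2$. Since $W\le4q$ and $\|R\|\le\Lambda\|h\|\le\Lambda$, part (c) follows.

We now replace $t$ by an element of a small set that does not depend on $u$ or $\Gamma$. Put $A=\Lambda^{C_0+2}$ and $\eta=\Lambda^{-C_0-10}$. Lemma 5(b) gives $\|\phi\|_A\le A$. Since $\|b\|_\infty^2\le T\|b\|^2$, it also gives $\|\mu b^2\|_\infty\le5qT$.

The function $\phi$ is a convex combination of $0$ and the functions $\pm A\chi_\xi$. By sampling, Hoeffding's inequality and a union bound over $x$, it is uniformly within $\eta/2$ of an average of $\lceil C(A/\eta)^2\log(eT)\rceil$ of them. Rounding $\mu$ to a grid of at most $CqT/\eta$ values changes $\mu b^2$ uniformly by at most $\eta/2$. Hence $\|t-\tilde t\|_\infty\le\eta$ for some $\tilde t$ in a fixed set $\mathcal S$. If $C_2$ is large enough,
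$$\log|\mathcal S|\le\Lambda^C\log^2(eT)\le\sqrt k\le\tau k.$$

As functions of the value $t(x)$, the quantities $w$ and $\nu$ are Lipschitz with constants $\tau^{-2}$ and $1/(2\tau)$. Using $G'\le\Lambda$ and $|G''|\le4q\Lambda$, we obtain
$$|F_t-F_{\tilde t}|\le\Lambda^3\eta|y|,\qquad|F_t'-F_{\tilde t}'|\le\Lambda^3\eta(1+|y|).$$
In particular, $\|F_{\tilde t}'(h)-1\|_U\le\rho+2\Lambda^3\eta\le\Lambda^{-C_0}$.

Define the family as follows. For each $\tilde t\in\mathcal S$, pair the function $b'=100\sqrt{b^2+\tilde t_+}$ with every set $\mathcal L'$ that Lemma 3 provides for $F_{\tilde t}(x,y)-y$. There are at most $e^{C\kappa}$ pairs.

For one of these sets, $X=F_{\tilde t}(h)-h$ satisfies $\|P_{\Gamma\setminus\mathcal L'}X\|\le1/\Lambda$. By Lemma 5(a), $u-2h=P_\Gamma(R-h)$, which is within $\Lambda^3\eta$ of $P_\Gamma X$. Since $2/\Lambda\le e^{-q}$, this proves (a).

Finally, $|b'-100\nu|\le50\eta/\tau\le\min\{e^{-q},\|b\|\}$. Part (b) now follows from Lemma 5(b) and (c). ∎
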